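# The complexity of solving metrically regular piecewise affine and complementarity systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A globally metrically regular piecewise affine system has a solution for every right-hand side, and one can be reached along a homotopy path. We ask how hard it is to find a solution by any method, when regularity is promised. The main result is that solving a square, globally metrically regular system, given by a circuit of affine and max operations, is complete for the class PLS ∩ PPADS. Hardness holds already for two equations in two unknowns. With more unknowns than equations the problem is NP-hard. Horizontal linear complementarity problems, HLCPs, behave better. Solving an HLCP that is metrically regular at every point of its homotopy system is PLS-complete, while global metric regularity places the problem in PLS ∩ PPAD. We do not prove a matching lower bound in this last case.

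**Key words:** piecewise affine system, horizontal linear complementarity problem, global metric regularity, coherent orientation, homotopy method, branched covering, PLS, PPAD, PPADS.

## 1 Introduction

We study the cost of solving a piecewise affine, PA, system

$$F(z)=0,\qquad F:\mathbb R^n\to\mathbb R^m,\tag{1}$$

and a Horizontal Linear Complementarity Problem, HLCP,

$$0=L(z)=Mx+Ny+q,\qquad z=(x,y)\in\mathcal P=\{(x,y)\in\mathbb R^{2n}:0\le x\perp y\ge0\},\tag{2}$$

where $M,N\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$. All data are rational. The map $F$ is given by a *circuit*, a list of gates each of which takes an affine combination of earlier values or the maximum of two of them.

A system is *globally metrically regular* if, for every right-hand side, the distance from any point to the solution set is at most a fixed multiple of the residual. Ralph [18] showed that such an HLCP can be solved by a finite homotopy method that respects this bound. He presented this as a step towards general nonconvex polyhedral systems. For square PA systems, path following goes back to Katzenelson [15] and is developed by Eaves [3].

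Finite termination leaves open whether there is a shortcut to the end of the path. Such questions are addressed by the classes PLS, PPAD and PPADS [14, 17]. They consist of search problems whose solutions are guaranteed, respectively, by descent of a potential, by the existence of a second endpoint in a union of directed paths, and by the existence of a sink in such a union.

Our main purpose is to determine the complexity of the square problem.

**Theorem 1.1** *Solving (1), for circuits with $n=m$ that are promised to be globally metrically regular, is complete for* PLS ∩ PPADS. *It is hard already for $n=m=2$.*

For $n>m$ the problem is NP-hard, as Example 1.3 shows. Complementarity structure avoids this source of hardness. Given a starting point $z^0\in\mathcal P$, say that (2) is *regular along the homotopy* if it is metrically regular at each $z\in\mathcal P$ with $L(z)=(1-t)L(z^0)$ for some $t\in[0,1]$.

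**Theorem 1.2** *Consider HLCPs with $n\ge m$ and a given $z^0\in\mathcal P$.*

1. *Under the promise of regularity along the homotopy, solving (2) is* PLS*-complete.*
2. *Under the promise of global metric regularity, solving (2) is in* PLS ∩ PPAD. *Moreover, finding a solution with $\|z-z^0\|\le\gamma\|L(z^0)\|$ is in* PPAD, *where $\gamma$ is the modulus of regularity and need not be known.*

The inclusions PLS ∩ PPAD ⊂ PLS ∩ PPADS ⊂ PLS are strict relative to suitable oracles [8].

The closest earlier upper bounds concern the $P$-matrix linear complementarity problem, which is the square, globally regular case of (2). It lies in the class CLS [2], which equals PLS ∩ PPAD [5], and even in a subclass [6]. The class PLS ∩ PPADS was identified with a combinatorial path problem by Göös et al. [7], and we rely on their theorem. Orientation is also behind the recent PPADS-completeness of finding a Nash equilibrium of positive index [16].

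The idea of hiding a long path in a planar map is due to Hirsch, Papadimitriou and Vavasis [12]; see also [1, 13, 5]. In those constructions the map is free to fold. A square regular map cannot fold anywhere, so all its solutions have the same index and an unwanted solution cannot be cancelled against another. The main new step, in §4.2, removes such a solution without folding.

Section 2 collects definitions and facts about circuits. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1. Section 5 proves Theorem 1.2 and closes with a summary. We start with an example showing that regularity alone guarantees little.

**Example 1.3** Take a satisfiable formula in conjunctive normal form that is not a tautology. Regard each literal as a linear function $l(z)=\pm z_i$, and put

$$s(z)=\min_{\text{clauses }C}\ \max_{l\in C}\,l(z),\qquad F(z)=1+\|z\|_\infty-2s(z).$$

From every point, $F$ can be raised and lowered at a rate of at least 1 in the maximum norm:

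- If $s(z)>0$, then $F(z+t\operatorname{sign}z)=F(z)-t$ for small $|t|$.
- If $s(z)\le0$ and $z\ne0$, move along the ray through $z$.
- If $z=0$, move along a satisfying or a falsifying sign vector.

So for any $z$, $p$ and $\gamma>1$, a minimizer $z'$ of $\|z'-z\|_\infty+\gamma|F(z')-p|$ has $F(z')=p$. Hence $F$ is globally metrically regular, with modulus at most 1 and Lipschitz constant at most 3 in this norm.

Yet $F(z)=0$ forces $s(z)>0$, and then the signs of $z$ satisfy the formula. Solving a single well-conditioned PA equation is therefore NP-hard.

## 2 Regular systems, circuits and search problems

From now on norms are Euclidean, and PA maps are continuous with finitely many pieces.

The system (1) is globally metrically regular if, for some $\gamma<\infty$,

$$\operatorname{dist}(z\mid F^{-1}(p))\le\gamma\|F(z)-p\|\qquad\text{for all }z,\ p.$$

The least such $\gamma$ is the *modulus*. The system is metrically regular *at* $\bar z$ if the bound holds for $z$ near $\bar z$ and $p$ near $F(\bar z)$. For (2), the same definitions apply to the restriction of $L$ to $\mathcal P$.

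A square PA map is *coherently oriented* if its full-dimensional pieces have determinants of the same nonzero sign. We call it *positive* if that sign is positive.

**Theorem 2.1 (Gowda and Sznajder [10])** *A PA map $\mathbb R^n\to\mathbb R^n$ is globally metrically regular, that is surjective with a Lipschitzian inverse multifunction, if and only if it is coherently oriented.*

We use two search problems on the vertices $0,\dots,T-1$, where $T$ is a power of 2. Their data are Boolean circuits, so $T$ may be exponential in the input length.

- **ITER.** We are given a map $S$ of the vertices with $S(0)>0$. Find $u$ with $S(u)>u$ and $S(S(u))\le S(u)$. This problem is PLS-complete; see [5].
- **SINK.** We are given the successor and predecessor functions of a directed graph with in-degrees and out-degrees at most 1. Each edge $u\to v$ has $u<v$, and 0 has a successor. Find a *sink*, that is, a vertex with a predecessor and no successor.

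SINK is the Sink-of-Potential-Line problem of [9], with vertices numbered in order of potential. It is complete for PLS ∩ PPADS [7].

A problem with a promise is *in* a class if its instances satisfying the promise reduce in polynomial time to a problem of the class. It is *hard* for the class if every problem of the class reduces to instances satisfying the promise.

We call a number *tiny* if it is $2^{-\ell}$, where $\ell$ is a sufficiently large polynomial in the length of the data chosen so far. We use the standard polynomial bounds on the running time and solution length of linear and convex quadratic programs.

The next lemma lets us assemble circuits piece by piece.

**Lemma 2.2** *Let $f,f_1,\dots,f_k$ be $\Lambda$-Lipschitz real functions on $D=D_1\cup\dots\cup D_k$, with $f_i=f$ on $D_i$. Suppose $d_i$ vanishes on $D_i$ and $d_i\ge\operatorname{dist}(\cdot\mid D_i)$ on $D$. Then $f=\max_i(f_i-2\Lambda d_i)$ on $D$.*

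**Proof.** The function $f_i-f$ is $2\Lambda$-Lipschitz and vanishes on $D_i$. So $f_i-2\Lambda d_i\le f$, with equality on $D_i$. □

### Remarks

1. A circuit has a Lipschitz bound of polynomial bit length. By Lemma 2.2, any fixed rational PA map on a convex polyhedron has a circuit.
2. A circuit can simulate Boolean gates on inputs in $\{0,1\}$. It can multiply a bit $b$ by $\xi\in[0,3]$ as $\min(3b,\xi)$. Hence it can evaluate, on $[0,3]^2$, an affine function whose coefficients are supplied in binary over a fixed denominator.
3. The *ramp* $\min(1,\max(0,\tfrac12+\xi/\delta))$ returns the truth value of $\xi>0$ whenever $|\xi|\ge\delta$. It is locally constant there. A circuit can therefore perform a binary search in which every comparison has a known margin.
4. The distance to an arithmetic progression of $2^k$ terms has a circuit with $O(k)$ gates. Fold the line about the midpoint of the progression by an absolute value, and repeat.
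5. If a circuit computes $G(w)$, then multiplying all its additive constants by a new input $\lambda>0$ gives a circuit for $\lambda G(w/\lambda)$.

## 3 A homotopy bound for square systems

The upper bound follows from the classical path following argument [3, 15], with attention to bit lengths.

**Proposition 3.1** *Solving a square, globally metrically regular system (1) reduces to* SINK.

**Proof.** A *pattern* $\sigma$ selects one argument of each max gate. This makes every gate an affine function of $z$, with coefficients of polynomial length. In particular the output is an affine map $F_\sigma$, with matrix $J_\sigma$. Whenever the two arguments of a gate have a nonconstant difference under some pattern, call its zero set a *wall*.

Evaluate the circuit with ties resolved in favour of the first argument. The *cell* $C_\sigma$ is the set of points at which this gives $\sigma$ and none of the nonconstant differences of $\sigma$ vanishes. Cells are disjoint open polyhedra, and each component of the complement of the walls lies in one cell. By Theorem 2.1, the matrices of the nonempty cells have determinants of one nonzero sign.

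A hyperplane with coefficients of polynomial length misses the point $(\delta,\delta^2,\dots,\delta^n)$ when $\delta$ is tiny. Use this first to choose $z^0$ on no wall, and put $p^0=F(z^0)$. Use it again to choose a much smaller vector $e$. For each nonempty cell define

$$z_\sigma(t)=F_\sigma^{-1}\big((1-t)p^0+e\big).$$

This line lies in no wall and meets no intersection of two distinct walls, because either event would confine $e$ to a hyperplane of polynomial length.

The vertices of our graph are the patterns for which $\{t\in[0,1]:z_\sigma(t)\in C_\sigma\}$ is nonempty. This set is an interval whose endpoints $a_\sigma<b_\sigma$ are computable in polynomial time.

Suppose $b_\sigma<1$. Then $z^*=z_\sigma(b_\sigma)$ lies on exactly one wall, with normal $\nu$ say. Near $z^*$, one side of the wall lies in $C_\sigma$ and the other lies in a different cell $C_\tau$. We find $\tau$ by evaluating the circuit a tiny step beyond $z^*$.

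Since $F_\sigma$ and $F_\tau$ agree on the wall, $J_\tau=J_\sigma+a\nu^T$ for some vector $a$. Hence

$$\nu^TJ_\tau^{-1}=\frac{\det J_\sigma}{\det J_\tau}\,\nu^TJ_\sigma^{-1}.$$

So $z_\tau$ and $z_\sigma$ cross the wall at $z^*$ in the same direction. It follows that $\tau$ is a vertex with $a_\tau=b_\sigma$, and we make it the successor of $\sigma$. The same construction with time reversed gives the predecessor when $a_\sigma>0$. The two constructions are mutually inverse.

The number $b_\sigma$ increases along each edge. We therefore name a vertex by a sufficiently long binary expansion of $b_\sigma$ followed by $\sigma$, and treat invalid names as isolated vertices. The pattern of $z^0$ has $a_\sigma=0$, so it has no predecessor and can be renamed 0.

Either this pattern already has $b_\sigma=1$, or we have an instance of SINK in which every sink has $b_\sigma=1$. For such a pattern, $F_\sigma^{-1}(e)$ lies in the closure of $C_\sigma$. As $e$ is tiny, so does $F_\sigma^{-1}(0)$, and this point solves (1). □

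## 4 Hard regular systems in the plane

Fix an instance of SINK. We first construct a positive map on a wedge that winds about the origin once for each path of the graph. The turns gradually move from the sources to the sinks as the radius decreases.

Closing up the wedge in the obvious way would add one more turn at a known place, and with it an easy solution. Section 4.2 gives a different way to close it.

We use PA polar coordinates. Let $\omega:\mathbb R\to\mathbb R^2$ have period 1, take the values $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$ at $0,\frac14,\frac12,\frac34$, and be affine in between. A point $w=(\rho,\alpha)$ with $\rho>0$ has *radius* $\rho$ and *angle* $\theta=\alpha/\rho$. Put

$$\pi(w)=\rho\,\omega(\theta),\qquad \pi(0)=0.$$

On any wedge of bounded angle, $\pi$ is PA and positive. Two nonzero points have the same image exactly when their radii agree and their angles differ by an integer. Define the polyhedral sets

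$$W=\{0\le\theta\le\tfrac98\},\qquad Y=\{0\le\theta\le1,\ \rho\le2\}\cup\{1\le\theta\le\tfrac98\},$$

both taken to include the origin.

### 4.1 Winding once for each path

For $0\le u\le T$, call a vertex $v$ *occupied at stage* $u$ if all of the following hold:

- it is not isolated;
- it has no predecessor, or its predecessor is less than $u$;
- it has no successor, or $v\ge u$.

The occupied vertices are the sources at stage 0 and the sinks at stage $T$. If there is an edge $u\to u'$, then passing from stage $u$ to $u+1$ vacates $u$ and occupies the previously vacant $u'$. If $u$ has no successor, nothing changes.

Let $\epsilon=1/(8T)$, $\theta_0=0$, and $\theta_v=1+v\epsilon$ for $1\le v\le T$. The interval $[\theta_v,\theta_{v+1}]$ is the *site* of vertex $v$. Let $\Theta_u$ be affine on each site, with

$$\Theta_u(\theta_v)=v\epsilon+\#\{v'<v:\ v'\text{ is occupied at stage }u\}.\tag{3}$$

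Each $\Theta_u$ is strictly increasing, and

$$\Theta_u(\theta_v)-\Theta_{u+1}(\theta_v)=\begin{cases}1&\text{if there is an edge }u\to u'\text{ with }u<v\le u',\\0&\text{otherwise.}\end{cases}\tag{4}$$

Put $\beta_u(w)=\rho\,\Theta_u(\theta)$ and $\rho_u=2-u/T$. On $W$ define $h(w)=(\rho,\beta(w))$, where

$$\beta=\begin{cases}\beta_0&\text{if }\rho\ge2,\\ \max\{\beta_{u+1},\ \beta_u-2T(\rho_u-\rho)\}&\text{if }\rho_{u+1}\le\rho\le\rho_u,\\ \beta_T&\text{if }\rho\le1.\end{cases}\tag{5}$$

**Lemma 4.1** *The map $h$ is PA and positive, and has the following properties.*

1. *$\pi\circ h=\pi$ on the boundary of $Y$.*
2. *If $w$ has radius in $(0,1]$ and the angle of $h(w)$ lies in $\frac12+\mathbb Z$, then the angle of $w$ is interior to the site of a sink.*

**Proof.** By (4), $0\le\beta_u-\beta_{u+1}\le\rho$. The middle formula of (5) therefore equals $\beta_u$ at $\rho=\rho_u$ and $\beta_{u+1}$ at $\rho=\rho_{u+1}$. So $h$ is continuous. The determinant of each piece is a slope of some $\Theta_u$, hence positive.

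On the rays $\theta=0$ and $\theta=\frac98$, all the $\Theta_u$ agree, and they differ from $\theta$ by an integer. The rest of the boundary of $Y$ has $\rho\ge2$ and $\theta\le1$. There $h$ is the identity, because vertex 0 is a source and so $\Theta_0(\theta_1)=\theta_1$. This gives Part 1.

At the ends of sites, and throughout vacant sites, $\Theta_T$ takes values in $\mathbb Z+[0,\frac18]$. This gives Part 2. □

### 4.2 Two double coverings that agree on $Y$

Let $\iota(w)=\rho\,\omega(\theta/2)$. This is a positive PA embedding of any wedge whose angles span less than 2. Let $p^*=(-5,0)$. Let $a_1,a_2\in Y$ have angle $\frac12$ and radii $\frac12,\frac34$ respectively.

**Lemma 4.2** *There are fixed positive PA maps $Q,E:\mathbb R^2\to\mathbb R^2$, with rational data, such that*

$$Q\circ\iota=E\circ\pi\ \text{ on }Y,\qquad Q^{-1}(p^*)=\{\iota(a_1),\iota(a_2)\},\qquad E^{-1}(p^*)=\{\pi(a_1),\pi(a_2)\}.$$

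**Proof.** We take two double coverings with different branch points. We then find one polygon that embeds in both, and use it to drag both preimages of $p^*$ into $Y$.

*The coverings.* Let $Q_0(\rho\,\omega(\theta))=\rho\,\omega(2\theta)$, so that $Q_0\circ\iota=\pi$. Let $c=(0,3)$ and

$$E_0(c+r\,\omega(s))=c+r\,\omega(\mu(s)),\qquad r\ge0,\quad 0\le s\le1,$$

where $\mu(s)=s$ on $[0,\frac18]$, $\mu(s)=s+1$ on $[\frac38,1]$, and $\mu$ is affine in between. Both maps are PA and positive. They are two-fold coverings away from $0$ and $c$ respectively.

The map $E_0$ is the identity outside the cone $K=\{p:p_2\ge3+|p_1|\}$. This cone is disjoint from

$$\pi(Y)=\{p:|p_1|+|p_2|\le2\}\cup\{p:0\le p_2\le p_1\}.$$

Let $\Gamma=\{(0,p_2):p_2\ge3\}$. Its preimage under $E_0$ consists of two rays in $K$. These divide the plane into two open *sheets*, each mapped homeomorphically onto $\mathbb R^2\setminus\Gamma$. The *first* sheet is the one that contains the complement of $K$.

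*The polygon.* Consider the L-shaped polygon

$$B=\{\tfrac14\le\rho\le6,\ \tfrac38\le\theta\le\tfrac58\}\ \cup\ \{4\le\rho\le6,\ -\tfrac58\le\theta\le\tfrac58\}.$$

Its interior contains $a_1$ and $a_2$. It also contains the points $b_1,b_2$ of radius 5 and angles $\pm\frac12$, both of which $\pi$ maps to $p^*$. The angles in $B\cup Y$ span $\frac74$, so $\iota$ embeds $B\cup Y$.

The polygon $B$ is simply connected and $c\notin\pi(B)$. Hence $\pi$ lifts to a continuous map $j:B\to\mathbb R^2$ with $E_0\circ j=\pi$. We choose the lift that equals $\pi$ on the connected set $B\cap Y=B\cap\{\rho\le2\}$. It is PA and positive.

The points of $B$ that $\pi$ maps into $\Gamma$ are those of angle $\frac14$, and a lift changes sheet on crossing $\Gamma$. So $j$ maps $B\cap\{\theta>\frac14\}$ into the first sheet and $B\cap\{\theta<\frac14\}$ into the second. The angles in each part span less than 1, so $\pi$ is injective on the closure of each. Thus $j$ is an embedding.

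We also have

$$\pi(Y\setminus B)\cap j(B)=\emptyset.\tag{6}$$

Indeed, suppose $\pi(w)=j(w')$ with $w\in Y$ and $w'\in B$. This point is outside $K$, hence in the first sheet, so $w'$ has angle in $(\frac14,\frac58]$. Applying $E_0$ gives $\pi(w)=\pi(w')$. Since $w$ has angle in $[0,\frac98]$, we get $w=w'\in B$.

*Moving the preimages.* Choose a positive rational PA homeomorphism $\phi$ of $B$ that fixes its boundary and has $\phi(a_i)=b_i$ for $i=1,2$. To obtain it, note that an interior point of a triangle can be moved to any other by a homeomorphism with three affine pieces that fixes the sides. Compose such moves along a chain of small triangles, moving one point at a time and avoiding the other.

Extend each of $\phi$, $\iota\phi\iota^{-1}$ and $j\phi j^{-1}$ by the identity outside $B$, $\iota(B)$ and $j(B)$ respectively. Put

$$Q=Q_0\circ(\iota\phi\iota^{-1}),\qquad E=E_0\circ(j\phi j^{-1}).$$

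Then $Q\circ\iota=\pi\circ\phi$ on $Y$. For $w\in Y\cap B$ we have $E(\pi(w))=E_0(j(\phi(w)))=\pi(\phi(w))$. For $w\in Y\setminus B$, (6) gives $E(\pi(w))=\pi(w)=\pi(\phi(w))$. This proves the first assertion.

The two preimages of $p^*$ under $Q_0$ are $\iota(b_1),\iota(b_2)$, and under $E_0$ they are $j(b_1),j(b_2)$. Since $j(a_i)=\pi(a_i)$, the other assertions follow. □

### 4.3 The system and its circuit

Define

$$F(z)=\begin{cases}E(\pi(h(\iota^{-1}(z))))-p^*&\text{if }z\in\iota(Y),\\ Q(z)-p^*&\text{otherwise.}\end{cases}\tag{7}$$

**Proposition 4.3** *The map (7) is PA and globally metrically regular. Every zero of $F$ has the form $\iota(w)$, where $w\in Y$ and the angle of $w$ is interior to the site of a sink.*

**Proof.** By Part 1 of Lemma 4.1 and by Lemma 4.2, the two formulas agree on the boundary of $\iota(Y)$. Each is a composition of positive maps, so Theorem 2.1 gives regularity.

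Since $Q^{-1}(p^*)\subset\iota(Y)$, every zero is $\iota(w)$ for some $w\in Y$. Then $\pi(h(w))=\pi(a_i)$ for $i=1$ or 2. As $h$ preserves radii, Part 2 of Lemma 4.1 applies. □

The count in (3) ranges over exponentially many vertices. It never has to be evaluated, because $\pi$ ignores whole turns.

**Lemma 4.4** *A circuit for (7) can be constructed in polynomial time from the instance of* SINK.

**Proof.** Write $G=\pi\circ h$, and first consider the trapezoid $D=W\cap\{1\le\rho\le2\}$. It is covered by the tiles

$$D_{uv}=\{\rho_{u+1}\le\rho\le\rho_u,\ \theta_v\le\theta\le\theta_{v+1}\}.$$

On $D_{uv}$, subtract the count in (3) from both $\Theta_u$ and $\Theta_{u+1}$. This does not change $G$. By (3) and (4), the resulting functions take values in $[-1,2]$ and are determined by $u$, $v$ and their neighbours in the graph. Therefore

$$G(w)=\pi\big(\rho,\max\{\ell_1(w),\ell_2(w)\}\big)\qquad\text{on }D_{uv}.\tag{8}$$

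Here $\ell_1,\ell_2$ are affine, with coefficients of size $O(T)$ and denominator $8T(8T+1)$ that are computable in polynomial time. Only the fixed restriction of $\pi$ to angles in $[-1,2]$ is needed.

Group the tiles into four classes by the parities of $u$ and $v$. On one class, $u$ and $v$ can be found by binary search. We compare $\rho$ with midpoints of the radial intervals of the other parity. We compare $\alpha$ with $\rho$ times midpoints of the sites of the other parity. Every comparison has margin at least $\epsilon/2$. So Remarks 2 and 3, with (8), give a circuit that equals $G$ on that class.

Let $R$ and $\Sigma$ be the unions of the radial intervals and of the sites of the class. The function

$$2\operatorname{dist}(\rho\mid R)+\rho\operatorname{dist}(\theta\mid\Sigma)$$

vanishes on the class and bounds the distance to it on $D$. It has a circuit by Remarks 4 and 5. Lemma 2.2, applied to each coordinate, now gives a circuit for $G$ on $D$.

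For $\rho\le1$ we have $G(w)=\rho G(w/\rho)$, and for $\rho\ge2$ we have $G(w)=\frac\rho2G(2w/\rho)$. Remark 5 gives circuits for these two regions.

Finally, the plane is a union of finitely many fixed convex polyhedra, on each of which $F$ is either a fixed map or one of these three circuits composed with fixed maps. The $\ell_1$ distance to each polyhedron is a fixed PA function, and $F$ is $O(T)$-Lipschitz. Another use of Lemma 2.2 completes the construction. □

Propositions 3.1 and 4.3 and Lemma 4.4 together prove **Theorem 1.1**.

The construction also gives an unconditional lower bound, by a hidden path argument of the kind used in [12, 13].

**Corollary 4.5** *For each power $T$ of 4 there is a family of globally metrically regular PA maps of the plane with the following properties. Each map has exactly two zeros, and its pieces have matrices with $\|J\|=O(T)$ and $\|J^{-1}\|=O(T^2)$. Any randomised algorithm that sees the map only through its values needs $\Omega(\sqrt T)$ evaluations to find a zero with probability $\frac12$.*

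**Proof.** Split the vertices into $k=\sqrt T$ consecutive blocks of size $k$. Let the graph be a single path from 0 through one independent, uniformly chosen vertex of each later block.

Then $\Theta_T$ meets $\frac12+\mathbb Z$ once, so there are two zeros. The bounds on $J$ hold because the entries are $O(T)$ and the determinants are $\Omega(1/T)$.

One evaluation of $F$ can be simulated by querying the neighbours of two vertices. We count the output as one further query. A query at a known path vertex advances the known part of the path by at most one block. Until a query in a later block first hits the path, the $t$-th query does so with probability at most $1/(k-t)$. Hence $k/8$ queries find the sink with probability at most $\frac17$. □

## 5 Horizontal linear complementarity problems

Write $A=[M\ N]$ and $p^0=L(z^0)$. As in [18], the *branch* $P_I$, for $I\subset\{1,\dots,n\}$, consists of the points of $\mathcal P$ with $y_i=0$ for $i\in I$ and $x_i=0$ for $i\notin I$.

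### 5.1 Regularity along the homotopy

**Proposition 5.1** *Solving an HLCP that is regular along the homotopy is in* PLS.

**Proof.** Metric regularity at $z$ is an open condition, and it depends only on which coordinates of $z$ are positive. So the irregular points form a union of faces of branches. The image of each such face under $L$ is a polyhedron disjoint from the segment $[0,p^0]$. By linear programming bounds, its distance from the segment exceeds a tiny $\delta$.

Give each branch the value

$$\psi(I)=\min\{s^2+\delta^{-2}\|L(z)-sp^0\|^2:\ z\in P_I,\ s\ge0\}.$$

This is a convex quadratic program. A branch containing $z^0$ has value at most 1.

Suppose $0<\psi(I)\le1$. Let $(z,s)$ be optimal and put $\lambda=L(z)-sp^0$. Then $s\le1$ and $\|\lambda\|\le\delta$, so $z$ is a regular point. Also $\lambda\neq0$, since otherwise $s>0$ and decreasing $s$ would lower the objective.

Regularity gives a direction $d$ with $Ad=-\lambda$ and $z+td\in\mathcal P$ for small $t>0$. Write $d=\sum_i d^i$, where $d^i$ involves only the $i$-th complementary pair. Some $d^i$ has $\lambda^TAd^i<0$, so $z+td^i$ lowers the objective for small $t>0$.

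As $\mathcal P$ is a product over the pairs, this point lies in $P_I$ or in the branch that differs from it only at $i$. By optimality it lies in the latter. Local search over branches of value at most 1, changing one index at a time, can thus stop only at value 0. Such a branch yields a solution. □

**Proposition 5.2** *Solving an HLCP that is regular along the homotopy is* PLS*-hard.*

**Proof.** Take an instance of ITER. Call $u$ *active* if $S(u)>u$. Call it *final* if it is active and $S(u)$ is not. We seek a final vertex. Let $a(u)=-1$ for active $u$ and $b(u)=-1$ for final $u$, and let both equal 1 otherwise.

*Two inequalities.* Let $\Delta(\xi)$ be the distance from $\xi\in\mathbb R$ to $\{0,\dots,T-1\}$. When $\Delta(\xi)\le\frac25$, a circuit finds the nearest vertex by Remark 3. For $w=(\xi,\zeta)$, let $v$ and $u$ be the vertices so decoded from $\xi$ and $\zeta$. Define the circuits

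$$\begin{aligned}H(w)&=\max\{\Delta(\zeta)-\tfrac13,\ |\zeta-u|-\tfrac14,\ a(u),\ \min(\xi-S(u),b(u))\},\\ V(w)&=\max\{\Delta(\xi)-\tfrac13,\ |\xi-v|-\tfrac14,\ a(v),\ \zeta-v\}.\end{aligned}$$

Where decoding is unreliable, the first term is positive. So $\{H\le0\}$ consists of one horizontal strip for each active $u$, ending at $\xi=S(u)$ unless $u$ is final. Likewise $\{V\le0\}$ consists of one vertical strip for each active $v$, ending at $\zeta=v$. Any solution of

$$G_1(w):=\min(H,V)\le0,\qquad G_2(w):=3T-\xi-\zeta\le0$$

therefore lies in the horizontal strip of a final vertex.

*The HLCP.* Write each of the two inputs as the difference of a complementary pair. Replace each gate $\max(f,g)$ by $g+x_k$, adding a pair and the equation $f-g-x_k+y_k=0$. Write each inequality as $G_i+x_k+y_k=0$ with a further pair, whose sum is the slack.

Let $z^0$ correspond to $w=0$, with every equation satisfied except the one for $G_2$, whose slack is set to zero. This is possible because $H(0)<0$.

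*Regularity.* Let $\bar z$ be a point of the homotopy system, with inputs $\bar w$. Then $G_1(\bar w)\le0$. Perturbing the gate equations by a vector $r$ adds constants to arguments of the gates. All gate values, including the outputs $G_i(w;r)$, are Lipschitz in $(w,r)$.

We claim that, for $(w,r)$ near $(\bar w,0)$ and small $s\ge0$, a change of at most $3s$ in $w$ lowers $G_2$ by at least $s$, and also lowers $G_1$ by at least $s$ if $G_1(\bar w)=0$.

The claim implies regularity at $\bar z$. Indeed, take $z\in\mathcal P$ near $\bar z$ and a new right-hand side at a small distance $\eta$ from $L(z)$. Keep the inputs and recompute the gates, which changes them by $O(\eta)$. Then apply the claim with $s$ a suitable multiple of $\eta$. The required slacks are now nonnegative and within $O(\eta)$ of their old values.

If $G_1(\bar w)<0$, the direction $(1,0)$ proves the claim. Otherwise $H(\bar w),V(\bar w)\ge0$, and whichever function attains the perturbed minimum at $(w,r)$ vanishes at $\bar w$.

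Suppose it is $H$. Its last term is negative at $\bar w$. For if that term were zero, $u$ would not be final and $\bar\xi=S(u)$, which gives $V(\bar w)<0$. So the second term is the only one that vanishes. The ramps are locally constant, so near $(\bar w,0)$ the function $H$ is $\pm\zeta$ plus a function of $r$. The direction $(2,\mp1)$ then proves the claim.

The case of $V$ is the same. Here $\bar\zeta=v$ would give $H(\bar w)<0$, and the direction is $(\mp1,2)$. □

### 5.2 Global regularity

Under global regularity we may use the error bound at points unrelated to the homotopy. This yields a Poincaré–Miranda argument. Harder [11] uses a related argument, on multipliers, to derive stationarity conditions.

**Proposition 5.3** *For a globally metrically regular HLCP of modulus $\gamma$, finding a solution with $\|z-z^0\|\le\gamma\|p^0\|$ is in* PPAD.

**Proof.** After exchanging $x_i$ and $y_i$ where necessary, assume $y^0=0$. For $I\subset\{1,\dots,n\}$ define the convex cone

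$$R_I=\{(x,y):\ y_i=0\text{ for }i\in I,\quad x_i,y_i\ge0\text{ for }i\notin I\}.$$

It contains $z^0$. Let $\bar z=(\mathbf 1_I,0)$. For small $t>0$, regularity gives $z\in\mathcal P$ with

$$L(z)=L(\bar z)-tp^0,\qquad\|z-\bar z\|\le t\gamma\|p^0\|<1.$$

Then $(z-\bar z)/t\in R_I$. So the shortest $d^I\in R_I$ with $Ad^I=-p^0$ exists and has length at most $\gamma\|p^0\|$. It is computable in polynomial time.

Put $z^I=z^0+d^I\in R_I$. Every convex combination of the points $z^I$ satisfies $L(z)=0$ and the required bound. It remains to find one in $\mathcal P$.

For $s\in[0,1]^n$ define

$$(x(s),y(s))=\int_0^1z^{\{i:\,s_i>t\}}\,dt,\qquad g_i(s)=\min\{x_i(s),y_i(s)\}.$$

The integral is a convex combination of at most $n+1$ of the $z^I$. Thus $g$ is computable in polynomial time, and has a Lipschitz bound $\Lambda\ge1$ of polynomial length. By the definition of $R_I$,

$$g_i(s)\ge0\ \text{ if }s_i=0,\qquad g_i(s)\le0\ \text{ if }s_i=1.\tag{9}$$

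Let $\Psi(s)$ be the projection of $s+g(s)$ onto the cube. For a tiny $\delta$, finding $s$ with $\|\Psi(s)-s\|_\infty\le\delta$ is in PPAD [17, 4].

If such a point has $g_i(s)>\delta$, then $s_i\ge1-\delta$, and (9) gives $g_i(s)\le\Lambda\delta$. The case $g_i(s)<-\delta$ is symmetric. So $\|g(s)\|_\infty\le\Lambda\delta$.

Fix the ordering of the coordinates of $s$ and the choices in the minima. This defines a polytope containing $s$ on which $g$ is affine. Minimizing $\|g\|_\infty$ over it is a linear program whose length is bounded by a polynomial independent of $\delta$. Its value is at most $\Lambda\delta$, hence zero. A minimizer gives $(x(s),y(s))\in\mathcal P$. □

Propositions 5.1–5.3 prove **Theorem 1.2**.

### 5.3 A summary

| System | Promise | Finding a solution |
|---|---|---|
| PA circuit, $n>m$ | globally regular | NP-hard |
| HLCP, $n\ge m$ | regular along the homotopy | PLS-complete |
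| PA circuit, $n=m$ | globally regular | (PLS ∩ PPADS)-complete, already for $n=2$ |
| HLCP, $n\ge m$ | globally regular | in PLS ∩ PPAD |

Any circuit can be written as an HLCP, as in Proposition 5.2. Global regularity of that HLCP asks more than global regularity of the circuit, because the gate equations may also be perturbed by arbitrary amounts. This is why the hardness results do not carry over to the last row.

That row contains the $P$-matrix linear complementarity problem. We leave open whether it is complete for PLS ∩ PPAD.
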